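\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\err}{err}
\allowdisplaybreaks

\begin{document}

\title{Asymptotically Optimal Context-aware Noise\\ for Histograms with Many Bins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose each record of a database falls in each of $k$ bins with probability at least $\alpha$. Under \emph{pointwise maximal leakage} (PML), this assumption improves the guarantee of the Laplace histogram by a factor of about $1-\alpha$, which is negligible for large $k$. We show that the limitation is due to the noise. Adding smooth, skewed noise and then restoring the total count gives a closed-form leakage bound that depends on $k\alpha$ instead of $\alpha$. For small leakage $\eps$, the mean squared error per bin falls from about $8/\eps^2$ to $(1+(1-k\alpha)^{2/3})^3/\eps^2$. We prove that this constant is asymptotically optimal among all mechanisms if the adversary knows the other records. For $k\alpha<1$, it remains optimal without such knowledge as long as the privacy noise dominates the sampling noise. We obtain the optimal constant for every $\ell_q$ error with $1\le q\le2$.
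\end{abstract}

\begin{IEEEkeywords}
Privacy, pointwise maximal leakage, histogram query, mechanism design, minimax error.
\end{IEEEkeywords}

\section{Introduction}
Histograms are among the statistics most often published about sensitive data. The usual way to protect them is to add independent Laplace noise to the counts, which guarantees \emph{differential privacy} (DP)~\cite{dmns}. Since DP makes no assumption about how the data is generated, a curator who knows something about the data distribution gets no credit for that knowledge.

\emph{Pointwise maximal leakage} (PML)~\cite{pml} does take the distribution into account. Saeidian et al.~\cite{hist} considered independent records that belong to each of $k$ classes with probability at least $\alpha$. They proved that a histogram with Laplace noise of scale $b$ leaks at most
\begin{equation}\label{eq:lap}
 -\log\big(\alpha+(1-\alpha)e^{-2/b}\big)
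\end{equation}
about any record, and that this bound is tight. For large $b$, it is about $1-\alpha$ times the DP parameter $2/b$. Since $\alpha\le1/k$, the benefit disappears as the number of bins grows, as they point out.

However, the assumption itself does not become weak for large $k$. It says that each record is uniformly random with probability $k\alpha$, and $k\alpha$ may be close to one. This suggests a question: Is the assumption really useless for histograms with many bins, or does Laplace noise fail to use it? In the latter case, exactly how much is it worth?

\textbf{Contributions.} Let $t\coloneqq1-k\alpha$. We give a mechanism that runs in linear time and whose leakage has a closed-form bound depending on $k$ and $\alpha$ only through $t$ (Theorem~\ref{thm:mech}). Like~\eqref{eq:lap}, the bound holds for every outcome, for every database size $n$, and against adversaries who know all the other records. The mechanism also satisfies pure DP. At leakage $\eps\le1$, its mean squared error per bin is at most
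\begin{equation}\label{eq:headline}
 \frac{(1+t^{2/3})^3+O(\eps^{2/3})}{\eps^2},
\end{equation}
uniformly in $n$, $k$ and $\alpha$. For large $k$, the corresponding constant of the Laplace mechanism is $8$, whatever the value of $\alpha$. The constant in~\eqref{eq:headline} is $4.33$ at $k\alpha=0.5$, $1.80$ at $k\alpha=0.9$, and $1$ at $k\alpha=1$.

We then prove a matching converse for arbitrary mechanisms as $k\to\infty$ and $\eps\to0$ (Theorem~\ref{thm:main}). Against adversaries who know the other records, it holds whenever $n\gg k/\eps$. Under the definition used in~\cite{hist}, where the other records are unknown, it holds for $t>0$ and $k/\eps\ll n\ll k/\eps^2$. The same argument gives the optimal $\ell_q$ error for all $q\in[1,2]$.

\textbf{Other related works.} Zhao et al.~\cite{linear} extended~\eqref{eq:lap} to linear queries with Laplace noise and left mechanism design for future work. For a single record, Grosse et al.\ studied optimal mechanisms for a known prior~\cite{extremal}, as well as contraction and minimax rates for priors bounded from below~\cite{interior}. The quantity $1-k\alpha$ already appears in their contraction coefficients. Bounded priors were used to recalibrate DP mechanisms in~\cite{tramer}.

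Both ingredients of our mechanism have been used for other purposes. Hay et al.~\cite{hay} project noisy counts onto linear constraints to improve accuracy, whereas here the projection lowers the leakage. One-sided noise is used in~\cite{osdp} under an asymmetric neighboring relation. Optimal noise under DP is studied in, e.g.,~\cite{ht,staircase}. Our converse borrows the idea of conditioning on a few coordinates to remove correlations~\cite{montanari,rt} and the comparison of distributions through the spacing of their quantiles~\cite{bl}.

\section{Preliminaries}
\subsection{Notation}
We write $[k]=\{1,\dots,k\}$, $e_j$ for the standard basis vectors of $\bR^k$, and $\one$ for their sum. The average of the entries of $m\in\bR^k$ is $\bar m$. Logarithms are natural, and $E_1,E_2$ are independent standard exponential random variables.

A database is $X=(D_1,\dots,D_n)\in[k]^n$, where $n$ and $k\ge2$ are public and each record is identified with its class. Its histogram is $H(X)=\sum_ie_{D_i}$, and $\cS_n$ is the set of all histograms of $n$ records. For $\alpha\in(0,1/k]$, let $\cQ_\alpha$ be the set of product distributions with $\bP(D_i=j)\ge\alpha$ for all $i,j$. Throughout, $t=1-k\alpha$. A mechanism $M$ has output densities $M(y\mid x)$ with respect to a common dominating measure, and inequalities between densities are meant almost everywhere.

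\subsection{Pointwise Maximal Leakage}
Fix a record $i$ and an outcome $y$. Let $m_j$ be the density of the output at $y$ given $D_i=j$, and let $p_j=\bP(D_i=j)$. The PML from $D_i$ to $y$ is~\cite{pml,hist}
\[
 \ell(D_i\to y)=\log\frac{\max_jm_j}{\sum_jp_jm_j}.
\]
For independent records, $m$ does not depend on $p$. The smallest denominator subject to $p_j\ge\alpha$ is $(1-t)\bar m+t\min_jm_j$. Hence, the leakage is at most $\eps$ for all admissible $p$ if and only if
\begin{equation}\label{eq:pml}
 \max_jm_j\le e^\eps\Big((1-t)\bar m+t\min_jm_j\Big).
\end{equation}

\begin{definition}
A mechanism satisfies \emph{$\eps$-PML} if~\eqref{eq:pml} holds for all $i$, $y$ and $P_X\in\cQ_\alpha$. It satisfies \emph{conditional $\eps$-PML} if~\eqref{eq:pml} holds for all $i$ and $y$ when the records other than $D_i$ are fixed to arbitrary values.
\end{definition}

The vectors satisfying~\eqref{eq:pml} form a convex cone, so conditional $\eps$-PML implies $\eps$-PML. If a mechanism adds data-independent noise to $H(X)$, then known records only translate its output, and conditional $\eps$-PML is the same as $\eps$-PML for $n=1$. In particular, \eqref{eq:lap} is also a conditional guarantee.

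\subsection{Differential Privacy}
A mechanism satisfies $\eps$-DP if $\max_jm_j\le e^\eps\min_jm_j$ whenever the other records are fixed~\cite{dmns}. This is~\eqref{eq:pml} with $t=1$.

\section{Optimal Noise for the Histogram Query}
\subsection{Theoretical Analysis of the Mechanism}
Changing only the distribution of i.i.d.\ noise cannot improve the relation~\eqref{eq:lap} between DP and conditional PML. Indeed, suppose the noise has a positive continuous density $g$, and let $w$ be the outcome minus the histogram of the known records. Then $m_j$ is proportional to $g(w_j-1)/g(w_j)$. There are outcomes for which this ratio is near its supremum in one bin and near its infimum in all the others. Thus, the worst-case leakage is exactly~\eqref{eq:lap}, with $2/b$ replaced by the DP parameter.

To eliminate these outcomes, we hide the common level of the noise.

\begin{definition}[Centered logistic mechanism]
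Given $\lambda,\mu,s>0$, let $N_1,\dots,N_k$ be independent copies of $s\log(G_2/G_1)$, where $G_1$ and $G_2$ are independent unit-scale Gamma variables with shapes $\lambda s$ and $\mu s$. The mechanism releases
\[
 Y=H(X)+N-\bar N\one.
\]
\end{definition}

Put $\sigma(z)\coloneqq1/(1+e^{z/s})$. Then $\sigma(N_j)$ has the $\mathrm{Beta}(\lambda s,\mu s)$ distribution, so $N_j$ has the generalized logistic density
\begin{equation}\label{eq:g}
 g(z)\propto\sigma(z)^{\lambda s}(1-\sigma(z))^{\mu s}
 =\frac{e^{-\lambda z}}{(1+e^{-z/s})^{(\lambda+\mu)s}}.
\end{equation}
Its right and left tails decay at rates $\lambda$ and $\mu$, and its peak is rounded over a width of order $s$.

\begin{theorem}\label{thm:mech}
For all $n$, $k$ and $\alpha$, the centered logistic mechanism satisfies $(\lambda+\mu)$-DP and conditional $\eps$-PML with
\begin{multline}\label{eq:bound}
 \eps=-\log\bigg(k\alpha\Big(1+\frac{\lambda(e^{1/s}-1)}{\lambda+\mu}\Big)^{-(\lambda+\mu)s}\\
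 +(1-k\alpha)e^{-(\lambda+\mu)}\bigg).
\end{multline}
Moreover, $\eps\le\kappa(\lambda+t\mu)$, where $\kappa\coloneqq s(e^{1/s}-1)$.
\end{theorem}

\begin{IEEEproof}
For $z\in\bR^k$, let
\[
 \Phi(z)\coloneqq\int_\bR\prod_{l=1}^kg(z_l+u)\,du.
\]
On the hyperplane $\bar z=0$, the density of $N-\bar N\one$ is a constant multiple of $\Phi$. Fix all records but one, and let $w$ be the outcome minus their histogram. Then $m_j$ is proportional to
\[
 \frac{\Phi(w-e_j)}{\Phi(w)}=\bE\bigg[\frac{g(w_j+U-1)}{g(w_j+U)}\bigg],
\]
where $U$ has density $\prod_lg(w_l+u)/\Phi(w)$. From~\eqref{eq:g},
\begin{align}
 g(z-1)/g(z)&=e^\lambda\phi(\sigma(z)),\nonumber\\
 g'(z)/g(z)&=(\lambda+\mu)\sigma(z)-\lambda,\label{eq:score}
\end{align}
where $\phi(v)\coloneqq(1+(e^{1/s}-1)v)^{-(\lambda+\mu)s}$. Since~\eqref{eq:pml} is homogeneous, we may take $m_j=\bE[\phi(\sigma(w_j+U))]$. The function $\phi$ is convex and decreases from $\phi(0)=1$ to $\phi(1)=e^{-(\lambda+\mu)}$. Therefore,
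\begin{equation}\label{eq:range}
 e^{-(\lambda+\mu)}\le m_j\le1,
\end{equation}
which proves the DP guarantee.

Next, the derivative of $u\mapsto\prod_lg(w_l+u)$ integrates to zero. By~\eqref{eq:score}, this means that for \emph{every} $w$,
\[
 \frac1k\sum_{j=1}^k\bE[\sigma(w_j+U)]=\frac{\lambda}{\lambda+\mu}.
\]
Jensen's inequality gives $\bar m\ge\phi(\lambda/(\lambda+\mu))$. Together with~\eqref{eq:range}, this proves~\eqref{eq:pml} with $\eps$ as in~\eqref{eq:bound}. Finally, the convexity of $-\log$ and the inequalities $\log(1+v)\le v$ and $\kappa\ge1$ give
\[
 \eps\le(1-t)\kappa\lambda+t(\lambda+\mu)\le\kappa(\lambda+t\mu).
\]
\end{IEEEproof}

The bound~\eqref{eq:bound} on the conditional leakage is tight as $k\to\infty$ with $t,\lambda,\mu,s$ fixed. To see this, take $w=(T,-T,0,\dots,0)$, up to a multiple of $\one$, which does not affect $\Phi$. For large $k$, letting $T\to\infty$ gives $m_1\to\phi(0)$ and $m_2\to\phi(1)$, and the density of $U$ becomes proportional to $e^{(\mu-\lambda)u}g(u)^{k-2}$. As $k\to\infty$, this density concentrates at the mode of $g$, where $\sigma=\lambda/(\lambda+\mu)$. Rounding the peak is thus essential, since~\eqref{eq:bound} tends to the DP parameter $\lambda+\mu$ as $s\to0$.

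We now turn to the error. A Gamma variable of shape $a$ is distributed as $e^{-E_1/a}$ times an independent Gamma variable of shape $1+a$. Hence,
\begin{equation}\label{eq:decomp}
 N_j\overset{d}{=}\frac{E_1}{\lambda}-\frac{E_2}{\mu}+\Xi,
\end{equation}
where $\Xi$ is independent of $E_1,E_2$ and
\begin{equation}\label{eq:xi}
 \Var\Xi=s^2\big(\psi'(1+\lambda s)+\psi'(1+\mu s)\big)\le\frac{\pi^2s^2}{3}.
\end{equation}
Here, $\psi'$ is the trigamma function.

Given a target $\eps\le1$, take $s=\eps^{-2/3}$, so that $\kappa\le1+\eps^{2/3}$. For $t>0$, take
\[
 \lambda=\frac{\eps}{\kappa(1+t^{2/3})},\qquad\mu=t^{-1/3}\lambda.
\]
Then $\kappa(\lambda+t\mu)=\eps$. The output is unbiased, sums to $n$, and has variance $(1-1/k)\Var N_1$ in each bin, where
\begin{equation}\label{eq:finite}
 \eps^2\Var N_1\le(1+t^{2/3})^3(1+\eps^{2/3})^2+\frac{\pi^2}{3}\eps^{2/3}.
\end{equation}
For $t=0$, the same $\lambda$ and $\mu=1/s$ give~\eqref{eq:finite}, because $1+\psi'(2)=\pi^2/6$. This proves~\eqref{eq:headline}.

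Much of the gain is available without weakening DP. With $\lambda=\mu=1/b$ and $s=b^{2/3}$, the mechanism is $(2/b)$-DP and $\Var N_1=(2+o(1))b^2$ as $b\to\infty$, just as for Laplace noise. Its leakage is at most $(1-k\alpha/2+o(1))\,2/b$, so the factor $1-\alpha$ is replaced by $1-k\alpha/2$.

\subsection{Optimality Analysis}
Fix $q\in[1,2]$ and $t\in[0,1)$. For a mechanism with outputs in $\bR^k$, let
\[
 \err_q(M)\coloneqq\max_x\Big(\frac1k\,\bE\big[\|Y-H(x)\|_q^q\mid X=x\big]\Big)^{1/q}.
\]
Let $R_q$ and $R_q^{\mathrm c}$ be the infima of $\err_q$ under $\eps$-PML and conditional $\eps$-PML, respectively. Note that $R_q\le R_q^{\mathrm c}$. We will show that they are governed by the constant
\[
 C_q(t)\coloneqq\inf_{\substack{\lambda,\mu>0,\ c\in\bR\\ \lambda+t\mu\le1}}
 \Big(\bE\Big|\frac{E_1}{\lambda}-\frac{E_2}{\mu}-c\Big|^q\Big)^{1/q}.
\]
The converse reduces the problem to the following statement about one bin.

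\begin{lemma}\label{lem:scalar}
For every $\theta>0$, there are $\gamma>0$ and $B<\infty$ with the following property. If a random variable $\zeta$ has a density $f$ and distribution function $F$ such that
\begin{equation}\label{eq:hazard}
 f\le a(1-F)+\gamma,\qquad tf\le(1-a)F+\gamma
\end{equation}
for some $a\in[0,1]$, then $\bE\min\{|\zeta|^q,B\}\ge C_q(t)^q-\theta$.
\end{lemma}

\begin{IEEEproof}
Otherwise, there are counterexamples $(\zeta_i,a_i)$ with $\gamma_i\to0$ and $B_i\to\infty$. Passing to a subsequence, assume $a_i\to a$ and $F_i(0)\to u_0$. Let
\[
 \omega_i(v)\coloneqq\max\Big\{\frac{1}{a_i(1-v)+\gamma_i},\frac{t}{(1-a_i)v+\gamma_i}\Big\}.
\]
By~\eqref{eq:hazard}, $\omega_i(F_i(x))f_i(x)\le1$, so $|x|\ge|\int_{F_i(0)}^{F_i(x)}\omega_i|$. Since $F_i(\zeta_i)$ is uniform on $[0,1]$, two applications of Fatou's lemma give
\begin{equation}\label{eq:fatou}
 \liminf_i\bE\min\{|\zeta_i|^q,B_i\}\ge\int_0^1\Big|\int_{u_0}^u\omega(v)\,dv\Big|^qdu,
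\end{equation}
where $\omega(v)=\max\{\frac1{a(1-v)},\frac t{(1-a)v}\}\in(0,\infty]$ and the second term is omitted if $t=0$.

If $a=0$, or if $a=1$ and $t>0$, the right side of~\eqref{eq:fatou} is infinite. If $t>0$ and $0<a<1$, put $\lambda=a$ and $\mu=(1-a)/t$. The density and distribution function of $L=E_1/\lambda-E_2/\mu$ satisfy $f=\min\{\lambda(1-F),\mu F\}$, so $\omega$ is the derivative of the quantile function of $L$. The right side of~\eqref{eq:fatou} is then either infinite or equal to $\bE|L-c|^q$ for some $c$, and hence is at least $C_q(t)^q$. If $t=0$ and $a>0$, the same holds with $L=E_1/a$, because $\mu$ may tend to infinity in the definition of $C_q(0)$. Each case contradicts the choice of the $\zeta_i$.
\end{IEEEproof}

Rearranging~\eqref{eq:pml} and using $e^\eps\ge1$, we obtain
\begin{equation}\label{eq:cone}
 \big(\max_jm_j-\bar m\big)+t\big(\bar m-\min_jm_j\big)\le\eta\bar m
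\end{equation}
with $\eta=e^\eps-1$. The vectors satisfying~\eqref{eq:cone} also form a convex cone. We call a kernel $K$ from $\cS_n$ to $\bR^k$ \emph{$\eta$-regular} if $m_j=K(y\mid w+e_j)$ satisfies~\eqref{eq:cone} for all $w\in\cS_{n-1}$ and $y$.

The budget $\eta$ in~\eqref{eq:cone} is split between two terms, and the split may depend on the data and the outcome. The main step of the next proof shows that, after conditioning on a few bins, the split is nearly uncorrelated with the error in one more bin.

\begin{lemma}\label{lem:kernel}
Consider a sequence of $\eta$-regular kernels with $k\to\infty$, $\eta\to0$ and $n\eta/k\to\infty$. Let $V$ be uniform on $\cS_n$ and $Y\sim K(\cdot\mid V)$. Then
\[
 \liminf\ \eta\Big(\frac1k\,\bE\|Y-V\|_q^q\Big)^{1/q}\ge C_q(t).
\]
\end{lemma}

\begin{IEEEproof}
Averaging $K$ over simultaneous permutations of the input and output bins preserves regularity and $\bE\|Y-V\|_q^q$. We may thus assume that $K$ is invariant under these permutations.

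\emph{Step 1: Likelihood ratios shift the error.} Let $W$ be uniform on $\cS_{n-1}$, draw $Y'$ from $\frac1k\sum_lK(\cdot\mid W+e_l)$, and put $Z\coloneqq Y'-W$. Let $\rho_j$ be the ratio $m_j/\bar m$ evaluated at $(W,Y')$, and let $A\coloneqq(\max_j\rho_j-1)/\eta$. By~\eqref{eq:cone}, $A\in[0,1]$ and
\begin{equation}\label{eq:rho}
 \rho_j-1\le\eta A,\qquad t(1-\rho_j)\le\eta(1-A).
\end{equation}
Since $\sum_j(\rho_j-1)=0$, we have $\sum_j|\rho_j-1|\le2k\eta$. By symmetry, $\bE|\rho_j-1|\le2\eta$ for every $j$.

Weighting by $\rho_j$ changes the conditional law of $Y'$ into $K(\cdot\mid W+e_j)$. Moreover, $W+e_j$ is uniform on a subset containing a fraction $n/(n+k-1)$ of $\cS_n$, so its law is within total variation distance $k/n$ of the law of $V$. Hence, for every measurable $G:\bR^k\to[0,1]$,
\begin{equation}\label{eq:shift0}
 \big|\bE[\rho_jG(Z)]-\bE G(Y-V+e_j)\big|\le k/n.
\end{equation}
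Let $r\coloneqq\lfloor\sqrt k\rfloor$, and suppose $G$ depends only on the first $r$ coordinates. Average~\eqref{eq:shift0} over $j>r$ and use $\sum_{j>r}(\rho_j-1)=-\sum_{j\le r}(\rho_j-1)$ to get
\begin{equation}\label{eq:transfer}
 \big|\bE G(Z)-\bE G(Y-V)\big|\le\frac kn+\frac{2r\eta}{k-r}.
\end{equation}
Applying this to $G(\cdot+e_j)$ and using~\eqref{eq:shift0} again yields
\begin{equation}\label{eq:shift}
 \big|\bE[\rho_jG(Z)]-\bE G(Z+e_j)\big|\le\frac{2k}n+\frac{2r\eta}{k-r}.
\end{equation}

\emph{Step 2: Fixing the split.} Write $Z^j=(Z_1,\dots,Z_j)$ and $A_j\coloneqq\bE[A\mid Z^j]$, with $A_0=\bE A$. The increments of this martingale are orthogonal and $\Var A\le1/4$. We can therefore fix $j\in[r]$ with $\bE|A_j-A_{j-1}|\le1/(2\sqrt r)$. Set
\[
 \delta\coloneqq\frac{2k}{n\eta}+\frac{2r}{k-r}+\frac1{2\sqrt r},
\]
and note that $\delta\to0$. If $G$ depends only on the first $j$ coordinates, then $\bE[AG(Z)]=\bE[A_jG(Z)]$. Thus, \eqref{eq:rho} and~\eqref{eq:shift} imply
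\begin{align}
 \tfrac1\eta\bE[G(Z+e_j)-G(Z)]&\le\bE[A_{j-1}G(Z)]+\delta,\label{eq:up}\\
 \tfrac t\eta\bE[G(Z)-G(Z+e_j)]&\le\bE[(1-A_{j-1})G(Z)]+\delta.\label{eq:down}
\end{align}

\emph{Step 3: Reduction to one bin.} Let $\bP'$ denote conditional probability given $Z^{j-1}$. Put $a\coloneqq A_{j-1}$ and $h(x)\coloneqq\eta^{-1}\bP'(x-1<Z_j\le x)$, and define
\begin{align*}
 \Delta_1&\coloneqq\sup_x\big\{h(x)-a\,\bP'(Z_j>x)\big\},\\
 \Delta_2&\coloneqq\sup_x\big\{t\,h(x)-(1-a)\,\bP'(Z_j\le x)\big\}.
\end{align*}
Letting $x\to\infty$ and $x\to-\infty$, respectively, shows that both are nonnegative. By right-continuity, the suprema may be restricted to rational $x$, so near-maximizers $x(z^{j-1})$ can be chosen measurably. Taking $G$ to be the indicator of $\{z_j>x(z^{j-1})\}$ in~\eqref{eq:up} gives $\bE\Delta_1\le\delta$. Taking the indicator of $\{z_j\le x(z^{j-1})\}$ in~\eqref{eq:down} gives $\bE\Delta_2\le\delta$. By Markov's inequality, the event $\mathcal E\coloneqq\{\Delta_1,\Delta_2\le\sqrt\delta\}$ has probability at least $1-2\sqrt\delta$.

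Let $\zeta\coloneqq\eta(Z_j+U')$, where $U'$ is uniform on $[0,1]$ and independent of everything else. The conditional density and distribution function of $\zeta$ satisfy $f(\eta x)=h(x)$ and
\[
 F(\eta x)\le\bP'(Z_j\le x)\le F(\eta x)+\eta h(x).
\]
Once $\delta\le1$, we have $h\le2$ on $\mathcal E$. Hence, \eqref{eq:hazard} holds on $\mathcal E$ with $\gamma=\sqrt\delta+2\eta$, which tends to zero.

Given $\theta>0$, take $B$ from Lemma~\ref{lem:scalar} and apply that lemma conditionally on $Z^{j-1}$. We obtain
\[
 \liminf\,\bE\min\{|\zeta|^q,B\}\ge C_q(t)^q-\theta.
\]
The function $\min\{|\cdot|^q,B\}$ is Lipschitz, so $\zeta$ may be replaced by $\eta Z_j$. It is also bounded, so by~\eqref{eq:transfer}, $Z_j$ may be replaced by $Y_j-V_j$. Finally, $\bE|Y_j-V_j|^q=\frac1k\bE\|Y-V\|_q^q$ by symmetry, and $\theta$ is arbitrary.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Fix $q\in[1,2]$ and $t\in[0,1)$, and let $\alpha=(1-t)/k$. Suppose $k\to\infty$, $\eps\to0$ and $n\eps/k\to\infty$.
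\begin{enumerate}
\item[(a)] We have $\eps R_q^{\mathrm c}\to C_q(t)$.
\item[(b)] If also $t>0$ and $n\eps^2/k\to0$, then $\eps R_q\to C_q(t)$.
\end{enumerate}
Both limits are approached by centered logistic mechanisms, with a constant added to all bins. For $q=2$, no constant is needed, and
\[
 C_2(t)^2=(1+t^{2/3})^3.
\]
\end{theorem}

\begin{IEEEproof}
\emph{Upper bounds.} Fix $c\in\bR$ and $\lambda_0,\mu_0>0$ with $\lambda_0+t\mu_0\le1$, and let $L=E_1/\lambda_0-E_2/\mu_0$. Take $s=\eps^{-2/3}$ and $(\lambda,\mu)=(\eps/\kappa)(\lambda_0,\mu_0)$. By Theorem~\ref{thm:mech}, the mechanism satisfies conditional $\eps$-PML. By~\eqref{eq:decomp} and~\eqref{eq:xi}, $(\eps/\kappa)(N_j-\bar N)$ is distributed as $L-\bE L$ plus a term whose $L^2$ norm is $O(\eps^{1/3}+k^{-1/2})$. Add $(\kappa/\eps)(\bE L-c)$ to every bin. Since $\kappa\to1$ and $q\le2$, we get $\eps\err_q\to(\bE|L-c|^q)^{1/q}$. Taking the infimum proves both upper bounds.

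\emph{Lower bound in (a).} Let $M$ satisfy conditional $\eps$-PML. Let $K(\cdot\mid v)$ be the law of its output on a uniformly random ordering of a database with histogram $v$. Given $w\in\cS_{n-1}$, fix $x'\in[k]^{n-1}$ with histogram $w$. Then $K(y\mid w+e_j)$ is the average of $M(y\mid\tau(j,x'))$ over all permutations $\tau$ of the $n$ positions. For each $\tau$, these $k$ numbers satisfy~\eqref{eq:cone} with $\eta=e^\eps-1$. Thus, $K$ is $\eta$-regular. Its average error is at most $\err_q(M)$, and Lemma~\ref{lem:kernel} applies.

\emph{Lower bound in (b).} Let $M$ satisfy $\eps$-PML. Define a mechanism $\tilde M$ on inputs $\tilde x\in[k]^n$ as follows. It draws independent records $D_i$ with probability vectors $\alpha\one+te_{\tilde x_i}$, runs $M$ on the resulting database $X$ to get $Y$, and outputs $\tilde Y\coloneqq(Y-\alpha n\one)/t$. The law of $X$ belongs to $\cQ_\alpha$ for every $\tilde x$.

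Fix $i$ and all entries of $\tilde x$ except $\tilde x_i$, and let $m_j$ be the density of $Y$ given $D_i=j$. By $\eps$-PML, $m$ satisfies~\eqref{eq:cone} with parameter $e^\eps-1$. The density of $Y$ when $\tilde x_i=j$ is $\bar m+t(m_j-\bar m)$. This vector has mean $\bar m$, and its deviations from the mean are multiplied by $t$, so it satisfies~\eqref{eq:cone} with $\eta=t(e^\eps-1)$. The same holds for the densities of $\tilde Y$. Averaging $\tilde M$ over orderings as in (a) therefore gives an $\eta$-regular kernel.

To bound its error, note that $\bE H(X)=\alpha n\one+tH(\tilde x)$, so
\[
 t\big(\tilde Y-H(\tilde x)\big)=\big(Y-H(X)\big)+\big(H(X)-\bE H(X)\big).
\]
By independence, $\bE\|H(X)-\bE H(X)\|_2^2\le n$. As $q\le2$, Minkowski's inequality gives $t\err_q(\tilde M)\le\err_q(M)+\sqrt{n/k}$. Lemma~\ref{lem:kernel} now yields
\[
 \liminf\,(e^\eps-1)\big(\err_q(M)+\sqrt{n/k}\big)\ge C_q(t),
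\]
and $\eps\sqrt{n/k}\to0$ by assumption.

\emph{The case $q=2$.} The best $c$ is the mean, so $C_2(t)^2$ is the infimum of $\lambda^{-2}+\mu^{-2}$ subject to $\lambda+t\mu\le1$. By H\"older's inequality,
\[
 1+t^{2/3}\le(\lambda+t\mu)^{2/3}(\lambda^{-2}+\mu^{-2})^{1/3}.
\]
Equality holds for $\mu=t^{-1/3}\lambda$ if $t>0$, and in the limit $\mu\to\infty$ if $t=0$.
\end{IEEEproof}

No relation between $k$ and $\eps$ is required. For $q=1$ and $t=0$, the constant is the mean distance of $E_1$ from its median, namely $C_1(0)=\log2$. The Laplace mechanism has the constant $2$ for this error. Clipping and rounding the counts, as is done in~\cite{hist}, preserves the privacy guarantee and increases $\err_q$ by at most $1/2$, so the optimal constants are also attained with nonnegative integer outputs.

\subsection{Numerical Analysis}
Table~\ref{tab:num} shows that the gain is present at moderate $\eps$. The entries are evaluations of the formulas above, not simulations. Each triple $(\lambda,\mu,s)$ makes~\eqref{eq:bound} at most $\eps$ and has not been fully optimized. The Laplace scale is calibrated by~\eqref{eq:lap}. Centering multiplies both variances by $1-1/k$, so this factor is left out.

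\begin{table}[t]
\centering
\caption{Noise variance times $\eps^2$ for $k=100$ bins}
\label{tab:num}
\begin{tabular}{cclcc}
\hline
$k\alpha$&$\eps$&$(\lambda,\mu,s)$&Logistic&Laplace\\
\hline
$0.9$&$1$&$(0.64,\,5,\,1.4)$&$4.09$&$7.75$\\
$0.9$&$0.1$&$(0.077,\,0.178,\,4)$&$2.31$&$7.85$\\
$0.9$&$0.01$&$(0.008,\,0.018,\,20)$&$1.97$&$7.86$\\
$0.5$&$1$&$(0.52,\,0.85,\,0.8)$&$6.24$&$7.86$\\
$0.5$&$0.1$&$(0.059,\,0.079,\,4)$&$4.85$&$7.92$\\
$0.5$&$0.01$&$(0.006,\,0.0078,\,20)$&$4.53$&$7.92$\\
\hline
\end{tabular}
\end{table}

\section{Discussion and Conclusions}
Two conclusions follow. First, the value of a lower bound on the bin probabilities is determined by the total mass $k\alpha$ that it fixes. This extends to unequal lower bounds $\alpha_j$ with total $\beta>0$. Subtract $(\alpha_j/\beta)\sum_lN_l$ from bin $j$ instead of $\bar N$. In the proof of Theorem~\ref{thm:mech}, the shift $u\one$ then has entries $u\alpha_j/\beta$, and the average over bins has weights $\alpha_j/\beta$. The result is~\eqref{eq:bound} with $\beta$ in place of $k\alpha$.

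Second, a tight PML analysis of a DP mechanism can miss almost all the benefit of context. With many bins, recalibrating Laplace noise gains almost nothing, while redesigning the noise reduces the mean squared error by a factor of up to eight. The skew relies on the fact that PML limits only increases in posterior probability. Accordingly, the DP parameter of the optimal mechanism grows like $t^{-1/3}\eps$ as $t\to0$. A curator who doubts the assumption may prefer the symmetric choice $\lambda=\mu$, whose constant $2(1+t)^2$ is within a factor of two of the optimum.

Finally, our converse is asymptotic and does not identify the best mechanism for fixed $k$ or fixed $\eps$. For adversaries who do not know the other records, it also does not cover $t=0$ or $n$ of order $k/\eps^2$ and above. In the latter range, the randomness of those records can itself provide protection, as in the literature on noiseless privacy~\cite{noiseless,voting}. Theorem~\ref{thm:mech} remains valid in all these cases.

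\end{document}
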